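# WEAK CONVERGENCE OF GENERALIZED PROJECTION AND PROXIMAL METHODS: AN EXACT CRITERION IN UNIFORMLY CONVEX AND UNIFORMLY SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard weak convergence theorems for alternating generalized projections, the proximal point algorithm and Mann-type iterations of relatively nonexpansive mappings assume that the duality mapping is weakly sequentially continuous. We determine the uniformly convex and uniformly smooth spaces in which these methods, under the usual restrictions on their parameters, converge weakly for every solvable problem. They are exactly the spaces in which $\|a+v_n\|-\|a+w_n\|\to0$ for every point $a$ and all weakly null sequences of unit vectors $v_n,w_n$. For $1<p<\infty$, $p\ne2$, the criterion holds in $\ell^p$ and fails in $L^p[0,1]$. In the latter space, weak convergence can fail for a hyperplane and a cone, and for a smooth convex function that has a minimizer.

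**Keywords.** Asymptotically quasi-$\phi$-nonexpansive mapping; Generalized projection; Proximal point algorithm; Duality mapping; Weak convergence.

## 1. Introduction-preliminaries

Throughout, $E$ is a real, uniformly convex and uniformly smooth Banach space, and $\rightharpoonup$ denotes weak convergence. Fix a *gauge* $\mu$, that is, a continuous strictly increasing map of $[0,\infty)$ onto itself. Put

$$\Phi(x)=\int_0^{\|x\|}\mu(t)\,dt\quad(x\in E),\qquad \Phi^*(q)=\int_0^{\|q\|}\mu^{-1}(t)\,dt\quad(q\in E^*).$$

The derivative $J=\Phi'$ is the duality mapping. It satisfies $\|Jx\|=\mu(\|x\|)$ and $\langle x,Jx\rangle=\|x\|\mu(\|x\|)$. Define

$$\phi(x,y)=2\big(\Phi(x)-\Phi(y)-\langle x-y,Jy\rangle\big)=2\big(\Phi(x)-\langle x,Jy\rangle+\Phi^*(Jy)\big).\tag{1.1}$$

When $\mu(t)=t$, $J$ is the normalized duality mapping and $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. For every gauge,

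$$\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle.\tag{1.2}$$

For a nonempty closed convex set $C$, the generalized projection $\Pi_Cx$ of Alber [1] is the minimizer of $\phi(\cdot,x)$ on $C$.

Let $K$ be closed and convex, and let $T:K\to K$ have a nonempty fixed point set $F(T)$. An *asymptotic fixed point* of $T$ is a weak limit of a sequence $x_n\in K$ with $x_n-Tx_n\to0$. The mapping $T$ is

- *relatively nonexpansive* if its asymptotic fixed points are fixed and $\phi(z,Tx)\le\phi(z,x)$ for $z\in F(T)$, $x\in K$;
- *asymptotically quasi-$\phi$-nonexpansive* if $\phi(z,T^nx)\le k_n\phi(z,x)$ for such $z,x$, where $1\le k_n\to1$;
- *uniformly asymptotically regular* if $T^{n+1}x-T^nx\to0$ uniformly on bounded sets.

We call $T$ *admissible* if it has the last two properties with $\sum(k_n-1)<\infty$, it is uniformly continuous on bounded sets, and its asymptotic fixed points are fixed.

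Three basic iterations are built from $J$ and $\phi$:

$$x_{n+1}=\Pi_C\Pi_Dx_n,\tag{1.3}$$

$$x_{n+1}=(J+r_nA)^{-1}Jx_n,\tag{1.4}$$

$$x_{n+1}=\Pi_KJ^{-1}\big(\beta_nJx_n+\gamma_nJT^nx_n+\delta_nJS^nx_n\big),\qquad x_1\in K.\tag{1.5}$$

Here $C,D$ are closed convex sets, $A:E\to2^{E^*}$ is maximal monotone, $\inf r_n>0$, and $\beta_n,\gamma_n,\delta_n\ge0$ have sum $1$. The *solution set* $Z$ is $C\cap D$, $A^{-1}0$ or $F(T)\cap F(S)$, respectively. It is always assumed nonempty. In (1.5) we assume one of the following:

- **(H1)** $T,S$ are admissible and $\liminf\beta_n\gamma_n\delta_n>0$;
- **(H2)** $K=E$, $T=\Pi_C$, $S=\Pi_D$ and $\liminf\gamma_n\delta_n>0$.

In a Hilbert space with $J=I$, the iterations (1.3) and (1.4) converge weakly, by Bregman [2] and Rockafellar [3]. They need not converge in norm, by Hundal [4] and Güler [5]. Banach space versions were obtained by Reich [6] for Bregman projections, by Kamimura, Kohsaka and Takahashi [7] for (1.4), and by Matsushita and Takahashi [8] for fixed points. See [9] for an abstract treatment. The results of [6–8] share a weak continuity hypothesis, and the following one is typical.

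**Theorem MT.** *Let $\mu(t)=t$, let $T:K\to K$ be relatively nonexpansive, and let $\beta_n\in[0,1]$ satisfy $\liminf\beta_n(1-\beta_n)>0$. If $J$ is weakly sequentially continuous, then*

$$x_{n+1}=\Pi_KJ^{-1}\big(\beta_nJx_n+(1-\beta_n)JTx_n\big),\qquad x_1\in K,\tag{1.6}$$

*converges weakly to a point of $F(T)$.*

For $p\ne2$, this hypothesis fails in $L^p[0,1]$ for every gauge [10]. For the normalized duality mapping it fails even in $\ell^p$ [11]. Monotone projection methods avoid the hypothesis by changing the iteration. Following Qin, Cho, Kang and Zhou [12], Lv [13] supplements the average in (1.5) with a Halpern step and a projection onto a decreasing sequence of convex sets. This gives strong convergence with no weak continuity assumption, but adds one constraint to the projection problem at every step.

These results do not show whether such a change is needed for convergence, or only to pass from weak to strong convergence. One might expect the latter, because Mann's iteration for norm-nonexpansive mappings converges weakly in all the spaces considered here [14]. In this paper we settle the question by means of the following property.

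**Definition 1.1.** $E$ is *asymptotically isotropic* if

$$\lim_{n\to\infty}\big(\|a+v_n\|-\|a+w_n\|\big)=0$$

whenever $a\in E$, $\|v_n\|=\|w_n\|=1$, $v_n\rightharpoonup0$ and $w_n\rightharpoonup0$.

Conditions of this kind are familiar. Lim's condition [15] requires in addition that only $\|a\|$ matter, and Kalton's property (M) [16] varies the point instead of the sequence.

We prove that each of (1.3)–(1.6) converges weakly for all data if and only if $E$ is asymptotically isotropic. The answer is therefore the same for all four methods and for every gauge. We know of no earlier example in which (1.3) or (1.4), applied to a solvable problem in $L^p$, fails to converge weakly.

Our construction uses an idea from Hundal's example and its later treatments [4, 17, 18]: an orbit can be turned from one direction to the next, through small angles, with almost no loss. The new points are the choice of directions, which moves the weak cluster point along a line of solutions, and the proof that such directions exist exactly when asymptotic isotropy fails.

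The first lemma collects standard facts.

**Lemma 1.2.** [1, 19, 20, 21]

(i) *$J$ is bijective, and $J,J^{-1}$ are bounded and uniformly continuous on bounded sets. The sublevel sets of $\phi(z,\cdot)$ are bounded.*

(ii) *For each ball there is a nondecreasing function $\omega$, positive on $(0,\infty)$, such that $\Phi(\frac{x+y}2)\le\frac12\Phi(x)+\frac12\Phi(y)-\omega(\|x-y\|)$ on that ball. The same holds for $\Phi^*$. Consequently, on that ball,*

$$4\omega(\|x-y\|)\le\phi(x,y)\le2\langle x-y,Jx-Jy\rangle.$$

(iii) *A point $y\in C$ equals $\Pi_Cx$ if and only if $\langle z-y,Jx-Jy\rangle\le0$ for all $z\in C$.*

(iv) *For $r>0$, the mapping $(J+rA)^{-1}J$ is single-valued and defined on $E$. The inequality $\phi(z,y)+\phi(y,x)\le\phi(z,x)$ holds for $y=(J+rA)^{-1}Jx$, $z\in A^{-1}0$, and also for $y=\Pi_Cx$, $z\in C$.*

By (iii), the points $y=\Pi_Cx$ and $y'=\Pi_Cx'$ satisfy $\langle y-y',Jy-Jy'\rangle\le\langle y-y',Jx-Jx'\rangle$. Thus $\Pi_C$ is uniformly continuous on bounded sets. Since $\Pi_C^n=\Pi_C$ and $C$ is weakly closed, $\Pi_C$ is admissible with $k_n=1$.

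The next lemma is the usual first half of a weak convergence proof (compare [6–8]).

**Lemma 1.3.** *In (1.3)–(1.6), the sequence $\{x_n\}$ is bounded, its weak cluster points are solutions, and $\lim\phi(z,x_n)$ exists for every solution $z$. In (1.3), in (1.4), and in (1.5) under (H2), $\phi(z,x_n)$ is nonincreasing.*

**Proof.** Fix a solution $z$. In (1.3), put $y_n=\Pi_Dx_n$. Then

$$\phi(z,x_{n+1})+\phi(y_n,x_n)\le\phi(z,x_n).$$

So $\{x_n\}$ is bounded and $x_n-y_n\to0$. Since $x_{n+1}\in C$ and $y_n\in D$, the claims follow.

In (1.4), $\phi(z,x_{n+1})+\phi(x_{n+1},x_n)\le\phi(z,x_n)$. Hence the elements $(Jx_n-Jx_{n+1})/r_n\in Ax_{n+1}$ tend to $0$ in norm. By maximal monotonicity, weak cluster points are zeros of $A$.

Under (H2), convexity of $\Phi^*$ gives

$$\phi(z,x_{n+1})\le\phi(z,x_n)-\gamma_n\phi(\Pi_Cx_n,x_n)-\delta_n\phi(\Pi_Dx_n,x_n).$$

So the distances from $x_n$ to $C$ and to $D$ tend to $0$.

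Under (H1), take a common sequence $k_n$ for $T$ and $S$. Convexity gives $\phi(z,x_{n+1})\le k_n\phi(z,x_n)$. Hence $\lim\phi(z,x_n)$ exists, and $x_n,T^nx_n,S^nx_n$ are bounded. Combining equal weights on $Jx_n$ and $JT^nx_n$ into a weight on their midpoint improves the estimate to

$$\phi(z,x_{n+1})\le k_n\phi(z,x_n)-4\min\{\beta_n,\gamma_n\}\,\omega(\|Jx_n-JT^nx_n\|).$$

Thus $x_n-T^nx_n\to0$. Uniform continuity gives $Tx_n-T^{n+1}x_n\to0$, and uniform asymptotic regularity then gives $x_n-Tx_n\to0$. The same holds for $S$.

For (1.6), the last displayed estimate holds with $k_n=1$, $\gamma_n=1-\beta_n$ and $T$ in place of $T^n$. It gives $x_n-Tx_n\to0$ directly. $\square$

For the remaining lemmas, let $\widetilde E$ be the ultrapower of $E$ along a free ultrafilter on $\mathbb N$ [22]. It is uniformly convex and uniformly smooth. The quantities $\langle x,Jy\rangle$ and $\phi(x,y)$ in $\widetilde E$ are limits of the corresponding quantities for representatives. Identify $E$ with the constant sequences, and let $W$ be the subspace of classes with a weakly null representative. Then

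$$\langle w,Jc\rangle=0\quad(c\in E,\ w\in W),\qquad E\cap W=\{0\}.$$

By scaling and passing to subsequences, asymptotic isotropy is equivalent to

$$\|c+v\|=\|c+w\|\quad\text{whenever }c\in E,\ v,w\in W,\ \|v\|=\|w\|.\tag{1.7}$$

The following is a version of Opial's lemma [10] for $\phi$.

**Lemma 1.4.** *Let $E$ be asymptotically isotropic and let $\{x_n\}$ be bounded. If $\lim\phi(z,x_n)$ exists for every weak cluster point $z$ of $\{x_n\}$, then $\{x_n\}$ converges weakly.*

**Proof.** Let two subsequences converge weakly to $a$ and $b$. Their classes are $x=a+v$ and $b+w$, with $v,w\in W$. We may assume $\|w\|=\theta\|v\|$ with $0\le\theta\le1$. Put $y=b+\theta v$.

By (1.7), $\Phi(c+w)=\Phi(c+\theta v)$ for all $c\in E$. Differentiating at $c=b$ shows that $J(b+w)$ and $Jy$ agree on $E$. They also have the same norm. By (1.1), $\phi(z,b+w)=\phi(z,y)$ for $z\in E$.

The function $\Lambda=\phi(\cdot,x)-\phi(\cdot,y)$ is affine on $\widetilde E$, and by hypothesis it vanishes at $a$ and $b$. Therefore

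$$\phi(y,x)=\Lambda(b+\theta v)=\theta\Lambda(a+v)=-\theta\phi(x,y)\le0.$$

Thus $x=y$, and $a-b\in E\cap W=\{0\}$. $\square$

For the converse we use the following observation. If $c\in E$ and $0\ne v\in W$, then both

$$\rho\mapsto\|c+\rho v\|\qquad\text{and}\qquad\rho\mapsto\phi(c,c+\rho v)$$

are continuous, unbounded and strictly increasing on $[0,\infty)$. For the first, $\Phi(c+\rho v)$ is strictly convex in $\rho$ and has derivative $0$ at $\rho=0$. For the second, let $0\le\rho<\rho'$. Then (1.2) and monotonicity of $J$ give

$$\phi(c,c+\rho'v)-\phi(c,c+\rho v)=\phi(c+\rho v,c+\rho'v)+2\rho\langle v,J(c+\rho'v)-J(c+\rho v)\rangle>0.$$

**Lemma 1.5.** *If $E$ is not asymptotically isotropic, there are $a,e\in E$ and nonzero $v,w\in W$ such that*

$$\phi(a,a+v)=\phi(a,a+w),\qquad\langle e,J(a+v)\rangle<\langle e,J(a+w)\rangle.\tag{1.8}$$

**Proof.** Suppose there are none. Then, for $a\in E$ and nonzero $v,w\in W$, the equality $\phi(a,a+v)=\phi(a,a+w)$ forces $J(a+v)=J(a+w)$ on $E$. By (1.1), it also forces $\|a+v\|=\|a+w\|$.

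Conversely, let $\|a+v\|=\|a+w\|$, and choose $\rho>0$ with $\phi(a,a+\rho w)=\phi(a,a+v)$. Then $\|a+\rho w\|=\|a+w\|$, so $\rho=1$. We have shown that

$$\|a+v\|=\|a+w\|\ \Longrightarrow\ J(a+v)=J(a+w)\text{ on }E.\tag{1.9}$$

Now take $c\in E$ and unit vectors $v,w\in W$, and put $R=\|c+v\|>\|c\|$. For $0\le t\le1$, let $\rho_v(t)>0$ be the unique number for which $u=tc+\rho_v(t)v$ has norm $R$. Since $\langle v,Ju\rangle>0$, the implicit function theorem shows that $\rho_v$ is $C^1$. We have

$$\langle c,Ju\rangle+\rho_v'\langle v,Ju\rangle=0,\qquad t\langle c,Ju\rangle+\rho_v\langle v,Ju\rangle=R\mu(R).$$

Hence

$$\frac{\rho_v'(t)}{\rho_v(t)}=-\frac{\langle c,Ju\rangle}{R\mu(R)-t\langle c,Ju\rangle}.$$

Define $\rho_w$ in the same way, with the same $R$. By (1.9) with $a=tc$, the functions $\rho_v$ and $\rho_w$ have the same logarithmic derivative. Both equal $R$ at $t=0$, so $\rho_w(1)=\rho_v(1)=1$. Thus $\|c+w\|=\|c+v\|$. This yields (1.7), a contradiction. $\square$

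**Lemma 1.6.** *Suppose that (1.8) holds. Then there are $b\in E\setminus\{a\}$, sequences $u_n\rightharpoonup a$ and $u_n'\rightharpoonup b$ in $E$, and numbers $d,\alpha$ such that*

$$\lim\phi(a,u_n)=\lim\phi(a,u_n')=d,\qquad\lim\langle b-a,Ju_n\rangle=\lim\langle b-a,Ju_n'\rangle=\alpha.$$

**Proof.** The space $W$ has dimension at least two. Indeed, given a weakly null sequence of unit vectors $v_n$, choose $m_n\uparrow\infty$ with $\langle v_{m_n},Jv_n\rangle\to0$. The classes of $(v_n)$ and $(v_{m_n})$ are then linearly independent.

Join $v$ to $w$ by a continuous path $h_s$, $0\le s\le1$, in $W\setminus\{0\}$. For $d>0$, let $X(s,d)$ be the unique point $a+\rho h_s$, $\rho>0$, with $\phi(a,X(s,d))=d$. Strict monotonicity in $\rho$ makes $X$ continuous. Put

$$H(s,d)=\langle e,JX(s,d)\rangle,\qquad d_0=\phi(a,a+v).$$

By (1.8), there is $s_0$ with $H(0,d_0)<H(s_0,d_0)<H(1,d_0)$.

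For a small $t>0$, put $y=X(s_0,d_0)+te$ and $d=\phi(a,y)$. By continuity,

$$H(0,d)<\langle e,Jy\rangle<H(1,d).$$

Hence some $x=X(s,d)$ satisfies $\langle e,Jx\rangle=\langle e,Jy\rangle$. With $b=a+te$, we have $x\in a+W$, $y\in b+W$ and $\phi(a,x)=\phi(a,y)$. Suitable subsequences of representatives of $x$ and $y$ have the required properties. $\square$

## 2. Main results

**Theorem 2.1.** *Let $E$ be a uniformly convex and uniformly smooth Banach space, and let $\mu$ be any gauge.*

(A) *If $E$ is asymptotically isotropic, then every sequence generated by (1.3), (1.4) or (1.5), under the assumptions stated with them, converges weakly to a solution.*

(B) *Suppose that $E$ is not asymptotically isotropic. Choose one of the three iterations, and fix its parameters subject to $\inf r_n>0$ in (1.4) or $\liminf\gamma_n\delta_n>0$ in (1.5). Then there are data with $Z\ne\emptyset$ and a point $x_1$ such that neither $\{x_n\}$ nor the sequence of means $\bar x_n=\frac1n\sum_{i\le n}x_i$ converges weakly. The data can be taken as follows:*

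- *in (1.3), $C$ is a closed affine hyperplane and $D$ is a translate of a closed convex cone;*
- *in (1.4), $A=G'$ for a convex function $G:E\to\mathbb R$ with Lipschitz derivative;*
- *in (1.5), $K=E$, $T=\Pi_C$ and $S=\Pi_D$, with $C,D$ of the form just described.*

*Consequently, for each of the three iterations, weak convergence for all data is equivalent to asymptotic isotropy of $E$.*

**Proof.** Part (A) follows from Lemmas 1.3 and 1.4. We prove (B) in five steps.

Take $a,b,u_n,u_n',d,\alpha$ from Lemmas 1.5 and 1.6. From now on put $e=b-a$. Choose $e^*,g_0\in E^*$ with

$$\langle e,e^*\rangle=1,\qquad\langle e,g_0\rangle=0,\qquad\|g_0\|=1.$$

Let $\eta\in(0,1)$ be small. The constants in $O(\eta)$ below depend only on the objects just chosen, and not on $\eta$ or on any index.

*Step 1. We choose the points that the orbit will approach.*

We construct $p_k\in E$ and $q_k\in E^*$ for $k\ge0$. Put

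$$g_k=q_k-q_{k-1}\quad(k\ge1),\qquad\xi_k(x)=\langle x-a,g_k\rangle\quad(k\ge0).$$

The requirements are

$$\langle e,q_k\rangle=\alpha,\qquad\|q_k-Jp_k\|\le\eta,\qquad|\phi(a,p_k)-d|\le\eta,\tag{2.1}$$

$$\xi_i(p_k)=0\quad(i<k),\qquad\langle p_k-a,e^*\rangle=\begin{cases}0,&k\text{ even},\\1,&k\text{ odd}.\end{cases}\tag{2.2}$$

Suppose the construction is complete below $k$, so that $\langle e,g_i\rangle=0$ for $i<k$. The closed subspace

$$Y=\ker e^*\cap\bigcap_{i<k}\ker g_i$$

has finite codimension. Hence $\operatorname{dist}(u_n,a+Y)\to0$ and $\operatorname{dist}(u_n',b+Y)\to0$. For even $k$, choose $p_k\in a+Y$ near a late term $u_n$. For odd $k$, choose $p_k\in b+Y$ near a late term $u_n'$. In both cases take the distance at most $1$, and put

$$q_k=Jp_k+(\alpha-\langle e,Jp_k\rangle)e^*.$$

Then (2.2) holds. By Lemma 1.2(i), so does (2.1) if the term is late enough and the distance is small enough.

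By (2.2), $\|p_k-p_{k-1}\|\ge1/\|e^*\|$. By (1.2) and (2.1),

$$2\xi_k(p_k)=\phi(p_k,p_{k-1})+O(\eta).$$

Thus, for small $\eta$, Lemma 1.2(ii) gives $\xi_k(p_k)>0$ for all $k\ge1$. In particular, $p_k$ belongs to

$$Q_k=\{x:\ \xi_0(x)=\dots=\xi_{k-1}(x)=0,\ \xi_k(x)\ge0\},\qquad k\ge1.$$

The starting point will be $x_1=J^{-1}q_1$. Since $\Phi^*$ is Lipschitz on bounded sets, (1.1) and Lemma 1.2(ii) give

$$\phi(a,x_1)=d+O(\eta),\qquad\phi(p_1,x_1)=O(\eta).\tag{2.3}$$

Fix a ball $B$, independent of $\eta$, that contains every $p_k$ and every $x$ with $\phi(a,x)\le\phi(a,x_1)$.

*Step 2. We pass from $Q_k$ to $Q_{k+1}$ through small angles.*

Fix $k\ge1$ and $N\ge2$, and put $\theta_i=-\pi/2+i\pi/N$ for $0\le i\le N$. Let $Q_{k,i}$ consist of the points $x\in Q_k$ for which $(\xi_k(x),\xi_{k+1}(x))$ is zero or has polar angle in $[\theta_i,\pi/2]$. Then $Q_{k,0}=Q_k$ and $Q_{k,N}=Q_{k+1}$. Moreover, $Q_{k,i}$ is obtained from $Q_{k,i-1}$ by imposing the single inequality

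$$\xi_k(x)\sin\theta_i-\xi_{k+1}(x)\cos\theta_i\le0.\tag{2.4}$$

The functionals $g_0,\dots,g_{k-1}$ vanish on the span of $p_k-a$ and $p_{k+1}-a$. The pair $(g_k,g_{k+1})$ maps this span isomorphically onto $\mathbb R^2$, because

$$\xi_k(p_k)>0,\qquad\xi_k(p_{k+1})=0,\qquad\xi_{k+1}(p_{k+1})>0.$$

Given $x\in Q_{k,i-1}\cap B$, we can therefore add a vector of this span so as to rotate $(\xi_k(x),\xi_{k+1}(x))$ into the next sector. The angle needed is at most $\pi/N$. We obtain $z\in Q_{k,i}$ with $\|z-x\|\le c_k/N$, where $c_k$ does not depend on $N$, $i$ or $x$. By uniform continuity of $J$,

$$\phi(z,x)\le2\|z-x\|\,\|Jz-Jx\|=o(1/N),$$

uniformly in $i$ and $x$. Choose $N=N_k$ so that this is at most $\eta2^{-k}/N_k$.

Now list $-g_1$, followed in order by the functionals in (2.4) for $k=1,2,\dots$. Normalize them, call them $\ell_1,\ell_2,\dots$, and put

$$P_j=\{x:\ \xi_0(x)=0,\ \langle x-a,\ell_i\rangle\le0\text{ for }i\le j\}.$$

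We have obtained two properties.

**(P1)** There are indices $1=j_1<j_2<\cdots$ with $P_{j_k}=Q_k$ and $\ell_1,\dots,\ell_{j_k}\in\operatorname{span}\{g_1,\dots,g_k\}$.

**(P2)** There are $\tau_j>0$ with $\sum\tau_j\le\eta$ such that, for every $x\in P_j\cap B$, some $z\in P_{j+1}$ satisfies $\phi(z,x)\le\tau_j$.

*Step 3. We combine the inequalities into one problem.*

Let $\Omega=\prod_{j\ge1}[0,2^{-j}]$, with the $\ell^2$ metric, and write $t^+=\max\{t,0\}$. For $\varepsilon\in\Omega$, define

$$f_\varepsilon(x)=\Big(\sum_j\varepsilon_j^2\big(\langle x-a,\ell_j\rangle^+\big)^2\Big)^{1/2},$$

$$C=\{\xi_0=0\},\qquad D_\varepsilon=\{f_\varepsilon\le\xi_0\},\qquad G_\varepsilon=\tfrac12(\xi_0^2+f_\varepsilon^2).$$

The function $f_\varepsilon(a+\cdot)$ is sublinear and $3^{-1/2}$-Lipschitz, so $D_\varepsilon-a$ is a closed convex cone. The function $G_\varepsilon$ is convex and has the Lipschitz derivative

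$$G_\varepsilon'(x)=\xi_0(x)g_0+\sum_j\varepsilon_j^2\langle x-a,\ell_j\rangle^+\ell_j.\tag{2.5}$$

Let $x_n(\varepsilon)$ be the sequence generated from $x_1$ by the chosen iteration with these data. The point $a$ is always a solution, so all iterates lie in $B$.

We claim that *each $x_n(\varepsilon)$ depends continuously on $\varepsilon$*. It suffices to show that the resolvent and the projection onto $D_\varepsilon$ are jointly continuous in $(\varepsilon,x)$. Let $\varepsilon'\to\varepsilon$ and $x'\to x$, and denote the corresponding images by $y'$ and $y$. They are bounded by Lemma 1.2(iv).

For the resolvent, monotonicity of $G_{\varepsilon'}'$ gives

$$\langle y'-y,Jy'-Jy\rangle\le\big\langle y'-y,\ Jx'-Jx+r\big(G_\varepsilon'(y)-G_{\varepsilon'}'(y)\big)\big\rangle\to0.$$

For the projection, choose a unit vector $u$ with $\langle u,g_0\rangle=1$. Since $|f_\varepsilon(z)-f_{\varepsilon'}(z)|\le\|\varepsilon-\varepsilon'\|\,\|z-a\|$, we have

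$$z\in D_\varepsilon\ \Longrightarrow\ z+3\|\varepsilon-\varepsilon'\|\,\|z-a\|\,u\in D_{\varepsilon'},$$

and symmetrically. Thus $\operatorname{dist}(y',D_\varepsilon)$ and $\operatorname{dist}(y,D_{\varepsilon'})$ tend to $0$. Lemma 1.2(iii) yields

$$\langle y'-y,Jx-Jy\rangle\le o(1),\qquad\langle y-y',Jx'-Jy'\rangle\le o(1).$$

Adding these, we again find $\langle y'-y,Jy'-Jy\rangle\to0$. In both cases $y'\to y$ by Lemma 1.2(ii), and the claim follows.

Next, suppose that $\varepsilon_1,\dots,\varepsilon_j>0$ and that all other entries of $\varepsilon$ vanish. The solution set is then $P_j$. We claim that

$$\langle z-a,Jx_{n+1}-Jx_n\rangle\ge0\qquad(z\in P_j).\tag{2.6}$$

For (1.4), this follows from (2.5). For a projection $\Pi$ onto a set $a+L$, where $L$ is a closed convex cone, Lemma 1.2(iii) shows that $Jx-J\Pi x$ is bounded above on $L$. It is therefore nonpositive on $L$. Apply this to $C$ and $D_\varepsilon$, which both contain $P_j$. Sums and convex combinations of the resulting inequalities give (2.6) for (1.3) and (1.5).

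The set $P_j-a$ contains the common kernel of $g_0,\ell_1,\dots,\ell_j$. By (2.6), each $Jx_{n+1}-Jx_n$ vanishes on that kernel. Hence

$$Jx_n\in q_1+\operatorname{span}\{g_0,\ell_1,\dots,\ell_j\}.\tag{2.7}$$

It follows that $\{x_n\}$ has a norm cluster point $y$. By Lemma 1.3, $y\in P_j$ and $\phi(y,x_n)$ is nonincreasing. Therefore $x_n\to y$.

Finally, (1.1) and (2.6) show that $\phi(a,x_n)-\phi(z,x_n)$ is nondecreasing for $z\in P_j$. Consequently,

$$\phi(a,y)\ge\phi(a,x_m)-\phi(z,x_m)\qquad(z\in P_j,\ m\ge1).\tag{2.8}$$

*Step 4. We choose the weights.*

We choose positive numbers $\varepsilon_1,\varepsilon_2,\dots$ inductively. Write

$$\varepsilon^j=(\varepsilon_1,\dots,\varepsilon_j,0,\dots),\qquad y_j=\lim_nx_n(\varepsilon^j)\in P_j\cap B.$$

At the same time we choose $n_1<n_2<\cdots$ so that

$$\|x_{n_i}(\varepsilon^j)-y_i\|<\eta,\qquad\|\bar x_{n_i}(\varepsilon^j)-y_i\|<\eta\qquad(i\le j),\tag{2.9}$$

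$$\phi(a,y_{j+1})\ge\phi(a,y_j)-2\tau_j.\tag{2.10}$$

Take $\varepsilon_1=1/2$ and $n_1$ large. By (2.3) and (2.8), with $z=p_1$ and $m=1$, we have $\phi(a,y_1)\ge d-O(\eta)$.

Suppose that $\varepsilon^j$ and $n_1,\dots,n_j$ have been chosen. By (P2), there is $z\in P_{j+1}$ with $\phi(z,y_j)\le\tau_j$. Choose $m$ so large that

$$\phi(a,x_m(\varepsilon^j))-\phi(z,x_m(\varepsilon^j))>\phi(a,y_j)-2\tau_j.$$

This inequality and those in (2.9) are strict and involve finitely many iterates. By continuity, they remain true with $\varepsilon^{j+1}$ in place of $\varepsilon^j$ when $\varepsilon_{j+1}>0$ is small enough. Then (2.8), applied to $\varepsilon^{j+1}$, gives (2.10). A sufficiently large $n_{j+1}$ completes the induction.

Let $\varepsilon=(\varepsilon_1,\varepsilon_2,\dots)$. Letting $j\to\infty$ in (2.9), we obtain

$$\|x_{n_i}(\varepsilon)-y_i\|\le\eta,\qquad\|\bar x_{n_i}(\varepsilon)-y_i\|\le\eta\qquad(i\ge1).\tag{2.11}$$

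Summing (2.10), and using $\phi(a,y_j)\le\phi(a,x_1)$ for the upper bound, we also obtain

$$\phi(a,y_j)=d+O(\eta)\qquad(j\ge1).\tag{2.12}$$

*Step 5. We show that the orbit passes near every $p_k$, $k\ge1$.*

Put $y=y_{j_k}$ and $p=p_k$. Both points lie in $Q_k$. Since $q_k-q_1=g_2+\dots+g_k$, it follows from (2.7) and (P1) that

$$Jy-q_k\in\operatorname{span}\{g_0,\dots,g_k\}.$$

So there is $\lambda\in\mathbb R$ with $\langle x-a,Jy-q_k\rangle=\lambda\xi_k(x)$ for all $x\in Q_k$. By (1.2), (2.1) and (2.12),

$$\begin{aligned}
\phi(y,p)&=\phi(a,p)-\phi(a,y)+2\langle y-a,Jy-Jp\rangle=2\lambda\xi_k(y)+O(\eta),\\
\phi(p,y)&=\phi(a,y)-\phi(a,p)-2\langle p-a,Jy-Jp\rangle=-2\lambda\xi_k(p)+O(\eta).
\end{aligned}$$

Both $\xi_k(y)$ and $\xi_k(p)$ are nonnegative. Whatever the sign of $\lambda$, one of $\phi(y,p)$ and $\phi(p,y)$ is therefore $O(\eta)$. By Lemma 1.2(ii), we may fix $\eta$ at the outset so small that

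$$\|y_{j_k}-p_k\|+\eta\le\frac1{3\|e^*\|}\qquad\text{for all }k\ge1.$$

By (2.2) and (2.11), at the times $n=n_{j_k}$ we have

$$\langle x_n(\varepsilon)-a,e^*\rangle\le\tfrac13\quad(k\text{ even}),\qquad\langle x_n(\varepsilon)-a,e^*\rangle\ge\tfrac23\quad(k\text{ odd}).$$

The same bounds hold for $\bar x_n(\varepsilon)$. Hence neither sequence converges weakly. $\square$

**Remark 2.2.** Suppose that $J$ is weakly sequentially continuous for some gauge, and let $v_n\rightharpoonup0$. Then

$$\Phi(a+v_n)-\Phi(v_n)=\int_0^1\langle a,J(ta+v_n)\rangle\,dt\to\Phi(a).$$

For unit vectors $v_n$, the limit of $\|a+v_n\|$ thus depends only on $\|a\|$. In particular, $E$ is asymptotically isotropic.

The converse is false. In $\mathbb R\oplus_2\ell^p$, with $1<p<\infty$ and $p\ne2$, the limit at $a=(t,x)$ is $\big(t^2+(\|x\|^p+1)^{2/p}\big)^{1/2}$. It is independent of the sequence but is not a function of $\|a\|$. So Theorem 2.1(A) covers spaces that have no weakly sequentially continuous duality mapping for any gauge.

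For a single mapping, we obtain the exact form of Theorem MT.

**Corollary 2.3.** *Let $E$ be uniformly convex and uniformly smooth. Fix a gauge and numbers $\beta_n\in[0,1]$ with $\liminf\beta_n(1-\beta_n)>0$. Then (1.6) converges weakly for all closed convex $K$, all relatively nonexpansive $T:K\to K$ and all $x_1\in K$ if and only if $E$ is asymptotically isotropic.*

**Proof.** Sufficiency follows from Lemmas 1.3 and 1.4. For necessity, apply Theorem 2.1(B) to (1.5) with $\gamma_n=\delta_n=(1-\beta_n)/2$. The resulting sequence is (1.6) for the mapping

$$U=J^{-1}\big(\tfrac12J\Pi_C+\tfrac12J\Pi_D\big).$$

This mapping fixes every $z\in C\cap D$, and

$$\phi(z,Ux)\le\phi(z,x)-\tfrac12\phi(\Pi_Cx,x)-\tfrac12\phi(\Pi_Dx,x).$$

Suppose $y_n\rightharpoonup y$ and $y_n-Uy_n\to0$. Then $\phi(z,y_n)-\phi(z,Uy_n)\to0$, so the distances from $y_n$ to $C$ and $D$ tend to $0$. Hence $y\in C\cap D$, and $U$ is relatively nonexpansive. $\square$

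Sequence spaces and function spaces fall on opposite sides of the criterion.

**Corollary 2.4.** *Let $E$ be a closed subspace of $\ell^p$, $1<p<\infty$. For every gauge, and in particular for the normalized duality mapping, the iterations (1.3)–(1.6) converge weakly to solutions under the assumptions stated with them.*

**Proof.** If $v_n\rightharpoonup0$ and $\|v_n\|=1$, then $\|a+v_n\|^p\to\|a\|^p+1$. $\square$

**Corollary 2.5.** *Let $E=L^p[0,1]$, $1<p<\infty$, $p\ne2$. For every gauge, the conclusions of Theorem 2.1(B) hold. Moreover, $C$ can be taken to be a closed linear hyperplane and $D$ a closed convex cone with vertex $0$.*

**Proof.** Let $v_n$ be independent functions taking the values $2$ and $-1$ on sets of measure $1/3$ and $2/3$. They are uniformly bounded and orthogonal, hence weakly null in $L^p$. We have $Jv_n=\kappa|v_n|^{p-1}\operatorname{sgn}v_n$, with $\kappa>0$ independent of $n$. Their class $v\in W$ satisfies

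$$\langle\mathbf 1,Jv\rangle=\frac\kappa3\,(2^{p-1}-2)\ne0.$$

Thus (1.8) holds with $a=0$, $w=-v$ and a suitable sign in $e=\pm\mathbf 1$. The proof of Theorem 2.1(B) uses only (1.8), so it applies with $a=0$. $\square$

**Remark 2.6.** The parameter conditions of [13], namely $\beta_n\to0$ and $\liminf\gamma_n\delta_n>0$, are allowed in Corollary 2.5. With the normalized duality mapping, the monotone projection method converges strongly for the resulting pair $\Pi_C,\Pi_D$, by [13, Corollary 2.4]. If its Halpern and projection steps are deleted, even weak convergence is lost.

The failure also occurs arbitrarily close to Hilbert space. In $\ell^2\oplus_p\ell^2$, $1<p<\infty$, take $a=(e_1,0)$, $v_n=(e_n,0)$ and $w_n=(0,e_n)$, where $\{e_n\}$ is the standard basis. The limits of $\|a+v_n\|$ and $\|a+w_n\|$ are $\sqrt2$ and $2^{1/p}$. Theorem 2.1(B) therefore applies for every $p\ne2$, although this norm differs from a Hilbert norm by a factor of at most $2^{|1/p-1/2|}$.
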